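# The Optimal Bias Exponent of Finite-State Stochastic Point Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Stochastic Point Location (SPL) problem, a Learning Mechanism seeks a point $\lambda^*\in[0,1)$ using left/right responses that are correct with probability $p$. Solutions such as Hierarchical Stochastic Searching on the Line (HSSL) are judged by their bias, the distance from the limiting mean estimate $E[\lambda(\infty)]$ to $\lambda^*$. With $N$ states and fixed query points, the worst-case bias is at least $1/(2N+2)$. We determine how small it can be when queries may be drawn at random. Suppose that $p$ is known only to lie in $[p_0,1)$, where $p_0>1/2$, and that estimates must lie in $[-\delta,1+\delta]$ for a fixed $\delta>0$. Then the optimal worst-case bias is
$$e^{-(g+o(1))N},\qquad g=2(2p_0-1)\,K(2p_0-1),$$
where $K$ is the complete elliptic integral of the first kind. Every exponent below $g$ is attained by a hierarchical scheme that also has mean absolute error $O(1/N)$ and incurs expected cumulative error $O(\log N)$ for each jump of the target. When $p_0$ is the golden ratio conjugate, the threshold of HSSL, $g\approx0.752$.

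**Keywords:** Stochastic Point Location, Learning Automata, Controlled Random Walk, Dithering, Harmonic Measure.

## 1 Introduction

A learning algorithm with finitely many states can report only finitely many estimates. The *mean* of its estimate is under no such restriction. An observer who averages over time, or over independent runs, may therefore locate a parameter more finely than the algorithm can represent it. This paper asks how much more finely.

We study the question for the SPL problem. A Learning Mechanism (LM) names a point, and the Environment says on which side of it the target $\lambda^*$ lies. The response is correct with a probability $p$ that the LM does not know. Oommen [2] solved the problem by a random walk on a grid. Yazidi, Granmo, Oommen and Goodwin [1] replaced the grid by a tree of intervals and obtained the much faster HSSL. Their theorem says that $E[\lambda(\infty)]\to\lambda^*$ as the resolution grows, provided that $p>(\sqrt5-1)/2$. Their experiments measure the same mean, and its recovery after the target jumps.

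Both schemes query fixed points, so they cannot distinguish targets lying between the same two query points. Random queries remove this obstacle. If $p$ is known, two states then suffice: query a uniform point, and report $\frac12\pm\frac1{2(2p-1)}$ according to the last response. This estimate is exactly unbiased, although it is never close to the target.

Two difficulties remain. The LM must cancel the effect of an unknown $p$, and it must keep its individual estimates accurate while doing so. We find the exact exponential rate at which the cancellation is possible with bounded estimates. We also show that accuracy and fast recovery cost an arbitrarily small fraction of that rate.

## 2 Related Work

The closest works are [1, 2] and their refinements, such as symmetrical HSSL [3]. Their states query fixed points, so the bound $1/(2N+2)$ of Proposition 1(a) applies to them. Walking on a search tree with backtracking and majority votes is due to Feige et al. [4]. Sharp query bounds for noisy search [5, 6] concern the probability of error and do not restrict memory.

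Hellman and Cover [7] found the optimal error of finite-memory tests between two hypotheses, using a counter with rare transitions. Leighton and Rivest [8] used the Markov chain tree theorem to bound the mean squared error of finite-memory estimates. We borrow both devices. The area is surveyed in [9]. We know of no earlier determination of the optimal bias in SPL.

Randomizing a threshold to remove quantization bias is the classical technique of dithering [10]. It also appears in recent work on one-bit mean estimation [11]. Simulating functions of an unknown coin is the subject of Bernoulli factories [12], including finite-state ones [13], and our correction stage is in that spirit. Bounding how small a polynomial can be on an interval by its size in a complex domain is a method of Borwein, Erdélyi and Kós [14], among others. The potential theory we use is standard [15].

### 2.1 Contributions

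- Every $N$-state LM with estimates in a fixed bounded interval has bias at least $e^{-(g+o(1))N}$ for some target and some $p\ge p_0$. This holds even if only two fixed targets are possible (Theorem 1).
- A dithered hierarchical scheme with estimates in $[-\delta,1+\delta]$ attains any exponent below $g$, for all targets and all $p\in[p_0,1)$ at once. Its absolute error and recovery cost are of optimal order in $N$ (Theorem 2 and Proposition 1).

## 3 Combining Dithering with Hierarchical Search

### 3.1 Definitions

**Environment:** The correct response to a query $x$ is $+1$ if $\lambda^*\ge x$, and $-1$ otherwise. Each response is correct with probability $p$, independently. A query outside $[0,1]$ is equivalent to one at $0$ or $1$. We write
$$q=1-p,\qquad z=q/p,\qquad t=2p-1=\frac{1-z}{1+z},$$
and use $z_0,t_0$ for the values at a fixed $p_0\in(1/2,1)$.

**Learning Mechanism:** An LM has at most $N$ states, one of which is initial. Each state has an estimate and a query distribution. At time $n$ the LM reports the estimate $\lambda(n)$ of its state, draws a query, and moves. The law of the next state depends only on the current state and the response. Thus the query is not remembered, and there is no external clock. When a scheme makes several queries per iteration, as HSSL does, its stored responses count towards its states.

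**Bias:** The *long-run distribution* is the Cesàro limit of the state distributions under a fixed target. The mean estimate under it is $E[\lambda(\infty)]$, and the *bias* is $|E[\lambda(\infty)]-\lambda^*|$.

**Exponent:** For $0<x<1$, put $k=(1-x)/(1+x)$ and
$$G(x)=2kK(k),\qquad K(k)=\int_0^1\frac{du}{\sqrt{(1-u^2)(1-k^2u^2)}}.$$
The function $G$ is continuous. Our exponent is $g=G(z_0)=2t_0K(t_0)$.

**Harmonic Measure:** Let $\omega_x$ be the continuous function on the closed unit disc that is $0$ on the circle, $1$ on the slit $[0,x]$, and harmonic elsewhere.

### 3.2 The Limit on Every Scheme

**Lemma 1:** For complex $z\to1$ in the disc, with $t=(1-z)/(1+z)$,
$$\omega_x(z)=2\,\mathrm{Re}\,t/G(x)+O(|t|^3).$$
In particular, the inward normal derivative of $\omega_x$ at $1$ is $1/G(x)$.

*Proof.* The map $z\mapsto t$ takes the disc to the right half-plane and the slit to $[k,1]$. The Schwarz–Christoffel map
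$$t\mapsto\int_0^{t/k}\frac{du}{\sqrt{(1-u^2)(1-k^2u^2)}}$$
takes the first quadrant onto a rectangle. The imaginary axis goes to the side with real part $0$, the segment $[k,1]$ to the side with real part $K(k)$, and the rest of the real axis to the horizontal sides. By reflection, the real part divided by $K(k)$ is $\omega_x$. The integral equals $t/k+O(|t|^3)$. ∎

We use the Markov chain tree theorem [8, 16], which does not require irreducibility. A *forest* is an acyclic set of positive-probability transitions, with at most one leaving each state, of maximum possible size. Its weight is the product of its transition probabilities. The theorem says that the long-run probability of a state $j$ is the fraction of the total weight carried by forests in which the path from the initial state ends at $j$.

**Theorem 1:** Fix $p_0\in(1/2,1)$, $R\ge1$, $\gamma>0$ and two distinct targets. For all large $N$, every $N$-state LM with estimates in $[-R,R]$ has bias at least $e^{-(g+\gamma)N}$ at one of the two targets, for some $p\in[p_0,1)$.

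*Proof.* Each transition probability has the form $p\alpha_{ij}+q\beta_{ij}$. Here $\alpha_{ij},\beta_{ij}\ge0$ depend on $\lambda^*$, but their sum does not. So the set of forests is the same for all targets and all $p\in(0,1)$.

All forests have the same size. After a common power of $p$ is removed, the weight of a forest $f$ is a polynomial $w_f(z)$ of degree at most $N$ with nonnegative coefficients. The value $w_f(1)$ does not depend on $\lambda^*$. Let $e_f$ be the estimate at the end of the path from the initial state, and put
$$W(z)=\sum_f w_f(z),\qquad P(z)=\frac{\sum_f w_f(z)(e_f-\lambda^*)}{(R+1)W(1)}.$$
Then $|P|\le1$ on the unit disc. For $0<z\le z_0$ we have $W(z)\le W(1)$, so $|P(z)|$ is at most the bias at the corresponding $p$. The values of $P(1)$ for the two targets differ by their distance divided by $R+1$. Hence one target has $|P(1)|\ge c$, for a constant $c>0$.

Suppose that the theorem fails for infinitely many $N$. For these $N$ we obtain polynomials as above with $|P(1)|\ge c$ and $|P|\le e^{-(g+\gamma)N}$ on $[0,z_0]$. Since $\log|P|$ is subharmonic,
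$$|P(z)|\le e^{-(g+\gamma)N\omega_{z_0}(z)}\quad(|z|\le1),\qquad |P(z)|\le|z|^N\quad(|z|\ge1).$$
The entire functions $F_N(w)=e^wP(e^{-w/N})$ are therefore locally uniformly bounded. A subsequence converges to an entire function $F$, with $|F(0)|\ge c$ and $|F|\le1$ on $\mathrm{Re}\,w\le0$.

For $\mathrm{Re}\,w>0$, Lemma 1 gives $N\omega_{z_0}(e^{-w/N})\to\mathrm{Re}\,w/g$, so $|F(w)|\le e^{-\gamma\,\mathrm{Re}\,w/g}$. By Liouville's theorem $F$ is constant, and the constant is $0$. This contradicts $|F(0)|\ge c$. ∎

### 3.3 Three Ingredients

**The Dithered Walk:** Consider the integer lattice with a real target $y$. At position $k$, the walk queries a uniform point of $[k-\frac12,k+\frac12]$ and adds the response to $k$. With $d=k-y$ and $s(d)=\max(-1,\min(1,2d))$, its mean step is $-t\,s(d)$.

**Lemma 2:** Let $\Delta(u)=|u|/t+1/(2t^2)$, and let $H(k+1)-H(k)=\Delta(k+\frac12-y)$. If $k'$ is the position following $k$, then $E[H(k')-H(k)]=y-k$.

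*Proof.* We have $|d+\frac12|-|d-\frac12|=s$ and $s\,(|d+\frac12|+|d-\frac12|)=2d$. Therefore
$$\tfrac{1-ts}2\,\Delta(d+\tfrac12)-\tfrac{1+ts}2\,\Delta(d-\tfrac12)=\frac s{2t}-d-\frac s{2t}=-d.\qquad∎$$

Thus the expected signed error accumulated by the walk can be read off from where it starts and stops.

**Sampling a Function of the Target:** For Lipschitz $f$ on $[0,1]$, let $\|f\|=\sup|f|+\mathrm{Lip}(f)$.

**Lemma 3:** If $\|f\|\le1$, then one query and three states produce a sign in $\{-1,0,1\}$ with mean $t f(\lambda^*)$.

*Proof.* Take the signed measure with density $f'/2$ on $[0,1]$ and an atom of mass $(f(0)+f(1))/2$ at $0$. Its total variation is at most $1$, and the integral of the correct response against it is $f(\lambda^*)$. With probability equal to the mass of its positive part, query from that part, normalized, and output the response. Do likewise for the negative part, negating the response. With the remaining probability, make any query and output $0$. ∎

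**Approximation with Controlled Coefficients:** The next lemma accelerates a Taylor series while barely changing its coefficients. This will keep them positive, so that they can serve as probabilities.

**Lemma 4:** Fix $0<\zeta_0<1$, $0<g'<G(\zeta_0)$ and constants $B',m$. The following holds for all large $\ell$. For every real series $\Psi=\sum\psi_i\zeta^i$ with $|\psi_i|\le B'(i+1)^m$, there is a real polynomial $Q=\sum_{i<\ell}Q_i\zeta^i$ such that
$$|Q_i-\psi_i|\le1\quad(i<\ell),\qquad |Q-\Psi|\le e^{-g'\ell}\ \text{ on }[0,\zeta_0].$$

*Proof.* Choose $\zeta_0<r_0<r_1<1$ and $0<\beta<1$ with $\beta G(x)>g'$, where $x=\zeta_0/r_0$.

The function $\omega_x$ is superharmonic in the disc. By the Riesz representation, there is a positive measure $\mu$ on $[0,x]$ with
$$\omega_x(z)=\int\log\Big|\frac{1-uz}{z-u}\Big|\,d\mu(u).$$
Its inward normal derivative at $e^{i\theta}$ is
$$\Pi(\theta)=\int\frac{1-u^2}{|e^{i\theta}-u|^2}\,d\mu(u).$$
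This is largest at $\theta=0$, where it equals $1/G(x)$ by Lemma 1. Consequently
$$\chi=G(x)\,\mu+\big(1-G(x)\Pi(\theta)\big)\frac{d\theta}{2\pi}$$
is a probability measure on the slit together with the circle. By the Poisson formula, $\int\log|z-w|\,d\chi(w)$ equals $-G(x)\omega_x(z)$ for $|z|<1$, and $\log|z|$ for $|z|>1$.

Let $d=\lfloor\beta\ell\rfloor$. Choose $d$ points in the support of $\chi$ whose empirical measures converge weakly to $\chi$ as $\ell\to\infty$. Multiply the points by $r_0$, and let $P$ be the monic polynomial with these zeros. Weak convergence and upper semicontinuity of the logarithmic kernel (the principle of descent [15]) give
$$|P|\le e^{-G(x)d+o(\ell)}\ \text{ on }[0,\zeta_0],\qquad |P(\zeta)|=|\zeta|^de^{o(\ell)}\ \text{ for }|\zeta|\in\{r_1,1\}.$$

Let $U=\sum_{i\ge\ell}\psi_i\zeta^i$, and define
$$I(\zeta)=\frac1{2\pi i}\oint_{|w|=r_1}\frac{U(w)}{P(w)}\,\frac{P(w)-P(\zeta)}{w-\zeta}\,dw,\qquad V(\zeta)=\frac1{2\pi i}\oint_{|w|=r_1}\frac{U(w)\,dw}{P(w)(w-\zeta)}.$$
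Then $I$ is a polynomial of degree less than $d$, the Hermite interpolant of $U$. By Cauchy's formula, $I=U-PV$ inside the contour and $I=-PV$ outside it.

On the contour, $|U|\le r_1^\ell e^{o(\ell)}$ uniformly in $\Psi$. So $|V|\le r_1^{\ell-d}e^{o(\ell)}$ on both $[0,\zeta_0]$ and the unit circle. For large $\ell$, it follows that $|U-I|\le e^{-g'\ell}$ on $[0,\zeta_0]$ and $|I|\le1$ on the unit circle. The latter bounds every coefficient $I_i$ by $1$. Take $Q_i=\psi_i+\mathrm{Re}\,I_i$. ∎

### 3.4 Structure of the Scheme

Fix $\delta\in(0,1]$ and $\gamma\in(0,g)$. Choose constants in the following order:

- $g'<g$ and $b\in(0,1)$ with $(1-b)g'>g-\gamma$;
- $\rho\in(z_0,1)$ with $G(z_0/\rho)>g'$;
- $a\in(0,1)$ with $1-a>(1+a)\rho$;
- an integer $m\ge1$ so large that $\|\varphi\|\le1$, where $\varphi(\lambda)=\frac1a\tanh\big(\frac1{2m}\ln\frac{\lambda+\delta}{1+\delta-\lambda}\big)$.

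The last definition ensures that
$$(1+\delta-\lambda)(1+a\varphi(\lambda))^m=(\lambda+\delta)(1-a\varphi(\lambda))^m.\tag{1}$$
Write $\zeta=z/\rho$, so that $\zeta\le\zeta_0=z_0/\rho<1$. For a tree depth $D$ fixed below, put
$$\ell=\lfloor(1-b)N\rfloor,\qquad\kappa=\ell^{-m-4},\qquad M=\Big\lceil\frac{D\ln2}{\ln(1/z_0)}\Big\rceil,\qquad h=\frac{2^{-D}}M.$$
In this subsection $N$ is large, and implied constants depend only on $p_0,\delta,\gamma$.

The LM repeats a cycle of five stages. Its estimate is $0$ in Stages 1, 2 and 4.

**Stage 1, Calibration:** A counter on $\{0,\dots,\ell-1\}$ starts at $0$. It always queries the point $0$, where the correct response is $+1$.

- On response $-1$, it moves up, unless it is at the top.
- On response $+1$, it moves down with probability $\rho$, *halts* with probability $\kappa\rho$, and otherwise stays.

Moving down from $0$ ends the stage without a label. Halting also ends the stage, and may issue a *label* $(v,+)$ or $(v,-)$, where $v\in\{-1,0,1\}^{m+3}$. The label probabilities depend on the level of the counter and are chosen in the proof. The label is stored, but is not read until Stage 5.

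**Stage 2, Search:** Run HSSL from the root of the dyadic tree of depth $D$ for $2D+4$ rounds. A round queries the endpoints and midpoint of the current interval. It moves to the parent if the responses place the target outside the interval, and otherwise to the indicated child. A leaf is its own child, the root is its own parent, and inconsistent responses may lead to any of these moves. Each query is replaced by a majority vote of constant size, so that all three results are correct with probability at least $0.9$. Let $c$ be the left endpoint of the final interval.

**Stage 3, Tracking:** Run the dithered walk on the points $c+kh$, starting at $k=0$ and reporting the current point. Stop on reaching $k=3M\sigma$, where $\sigma=\pm1$.

**Stage 4, Sampling:** Let $L=O(D)$ be the fixed total length of Stages 2 and 4, and let $\Lambda=L+9M$. Put
$$f_1(\lambda)=-\sigma\sum_{k=1}^{3M}\big|c+\sigma(k-\tfrac12)h-\lambda\big|,\qquad f_2=-\tfrac32\sigma Mh.$$
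Both have norm at most $\Lambda$. Use Lemma 3 to draw $m+3$ signs: $\xi_1,\dots,\xi_m$ for the function $\varphi$, and $\eta_0,\eta_1,\eta_2$ for the functions $-\lambda/2$, $f_1/\Lambda$, $f_2/\Lambda$.

**Stage 5, Correction:** Let $v=(\xi,\eta)$ be the sampled vector. If the label is $(v,+)$, enter a state with estimate $1+\delta$. If it is $(v,-)$, enter a state with estimate $-\delta$. In either case, stay for a geometric time of mean $\vartheta$. Otherwise skip this stage.

Stages 2–5 use at most $C_0D2^D$ states for a constant $C_0$, including the round counter, the label and the signs. Let $D$ be the largest integer with $C_0D2^D\le bN$. The LM then has at most $N$ states, with $D=\Theta(\log N)$ and $h=\Theta(1/N)$. All its estimates lie in $[-\delta,1+\delta]$.

**Theorem 2:** Fix $p_0\in(1/2,1)$, $\delta\in(0,1]$ and $\gamma\in(0,g)$. There is a constant $C$ such that, for all large $N$, one choice of $\vartheta$ and of the label probabilities gives the following for all $p\in[p_0,1)$ and $T\ge1$.

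(i) For every fixed target $\lambda^*\in[0,1)$,
$$\Big|\frac1T\sum_{n<T}E[\lambda(n)]-\lambda^*\Big|\le e^{-(g-\gamma)N}+\frac{N^C}T.$$
In particular, the bias is at most $e^{-(g-\gamma)N}$.

(ii) For every deterministic sequence of targets $\lambda^*_n$ with at most $S$ changes,
$$\sum_{n<T}E|\lambda(n)-\lambda^*_n|\le C\Big((S+1)\log N+\frac TN\Big).$$
Part (ii) also holds if the LM starts from its long-run distribution for any fixed target and the same $p$.

*Proof.* **Step 1: the counter.** Let $u_i$ be the expected number of down moves from level $i$ in one cycle. The expected number of halts there is $\kappa u_i$. For $i<\ell-1$, the expected number of up moves is $\zeta u_i$. Entries into the levels $\ge i$ equal exits from them, so
$$1=u_0+\kappa\sum_{j\ge0}u_j,\qquad \zeta u_{i-1}=u_i+\kappa\sum_{j\ge i}u_j\quad(1\le i<\ell).$$
Define polynomials in $\zeta$ by
$$X_{\ell-1}=1,\qquad X_{i-1}=X_i+\kappa\sum_{j=i}^{\ell-1}\zeta^{j-i}X_j,\qquad X=X_{-1}.$$
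The equations then give $u_i=\zeta^iX_i/X$. By induction, $\deg X_i\le\ell-1-i$, the polynomial $X_i-1$ has nonnegative coefficients, and
$$X_i(1)\le(1+\kappa\ell)^\ell\le1+2\kappa\ell^2.\tag{2}$$
Also $u_i\le\zeta^i$, since $X\ge X_i$. The expected length of Stage 1 is therefore
$$\tau=\frac{1+z}\rho\sum_iu_i=O(1).$$
None of these quantities depends on the target.

**Step 2: the error to be cancelled.** Fix $\lambda^*$. Let $\Gamma$ be the expected sum of $\lambda(n)-\lambda^*$ over Stages 1–4 of a cycle. Stages 1, 2 and 4 contribute $-\lambda^*(\tau+L)$. By Lemma 2 and optional stopping, Stage 3 contributes
$$h\,E[H(0)-H(3M\sigma)]=E\big[f_1(\lambda^*)/t+f_2/t^2\big].$$
Averaging over the sampled vector $v$, we obtain
$$\Gamma=\Lambda\,E[Y_v],\qquad Y_v=\frac{2\eta_0(\tau+L)}{\Lambda t}+\frac{\eta_1}{t^2}+\frac{\eta_2}{t^3}.\tag{3}$$

**Step 3: the label probabilities.** Regard $z=\rho\zeta$, $t$, $\tau$ and $Y_v$ as functions of $\zeta$. For a constant $B$ and $\xi\in\{-1,0,1\}$, define
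$$A_\xi=\frac{(1-z)+a\xi(1+z)}{1-\zeta},\qquad \Psi_v^\pm=B\prod_{j=1}^mA_{\pm\xi_j}\mp\frac{Y_v}{1+2\delta}.$$
The signs $\xi_j$ are independent, and $(1+z)t=1-z$. Hence
$$E\prod_jA_{\pm\xi_j}=\Big(\frac{1-z}{1-\zeta}\Big)^m\big(1\pm a\varphi(\lambda^*)\big)^m.$$
With (1) and (3), this gives the exact cancellation
$$\Gamma+(1+\delta-\lambda^*)\,\Lambda E[\Psi_v^+]-(\lambda^*+\delta)\,\Lambda E[\Psi_v^-]=0.\tag{4}$$
It remains to make the expected times in the two correction states close to $\Lambda E[\Psi^\pm_v]$.

The Taylor coefficients of $A_\xi$ are $1+a\xi$, followed by the constant $(1+a\xi)-(1-a\xi)\rho>0$. By (2), the $i$th coefficient of $X\prod_jA_{\pm\xi_j}$ thus lies between a positive constant and $O((i+1)^m)$.

The coefficients of $XY_v$ are $O(1)$. Indeed, those of $1/t$ and $X$ have bounded absolute sums, those of $X\tau=\frac{1+z}\rho\sum_i\zeta^iX_i$ are bounded by (2), and $L\le\Lambda$. We can therefore fix $B$ and $B'$, independently of $N$, so that the $i$th coefficient of every $X\Psi_v^\pm$ lies in $[3,\,B'(i+1)^m]$.

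Apply Lemma 4 to $X\Psi_v^\pm$. It gives a polynomial $Q_v^\pm$ whose $\ell$ coefficients lie between $2$ and $O(\ell^m)$. Since $X\ge1$ on $[0,\zeta_0]$,
$$|Q_v^\pm/X-\Psi_v^\pm|\le e^{-g'\ell}\quad\text{on }[0,\zeta_0].\tag{5}$$

Give the polynomials of degree less than $\ell$ the norm that sums the absolute values of the coefficients. By (2), the linear map $\zeta^i\mapsto\zeta^iX_i$ is within $2\kappa\ell^2$ of the identity. So we may write
$$Q_v^\pm=\sum_{i<\ell}c_i^{v,\pm}\,\zeta^iX_i,$$
where each $c_i^{v,\pm}$ differs from the corresponding coefficient of $Q_v^\pm$ by $O(\kappa\ell^{m+3})=O(1/\ell)$. In particular, $0\le c_i^{v,\pm}=O(\ell^m)$.

On halting at level $i$, let the counter issue the label $(v,\pm)$ with probability $\Lambda c_i^{v,\pm}/(\kappa\vartheta)$. Some $\vartheta=N^{O(1)}$, with $\vartheta\ge1$, makes these probabilities sum to at most $1$ at every level. By Step 1, a cycle carries this label with probability
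$$\sum_i\kappa u_i\,\frac{\Lambda c_i^{v,\pm}}{\kappa\vartheta}=\frac\Lambda\vartheta\cdot\frac{Q_v^\pm}X.\tag{6}$$
The label is independent of Stages 2–4. Hence the expected times in the correction states are $\Lambda E[Q_v^\pm/X]$. By (4) and (5), the total signed error $Z$ of a cycle satisfies
$$|EZ|\le4\Lambda e^{-g'\ell}\le e^{-(g-\gamma)N}.$$

**Step 4: proof of (i).** The cycles are independent and identically distributed. Their mean length is finite because $p<1$. At most $T$ of them begin before time $T$, so by Wald's identity their total expected signed error has absolute value at most $T|EZ|$.

We must subtract the part of the last cycle from time $T$ onward. From any state, the expected remaining time in Stage 1 is $O(\ell)$, since the counter has downward drift at least $p\rho-q\ge p_0(\rho-z_0)$. Stages 2 and 4 take $O(D)$ steps. Stage 3 has expected remaining signed error $O(M)$, by Lemma 2. Stage 5 has expected remaining time at most $\vartheta$. The total is $N^{O(1)}$, which proves (i).

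**Step 5: proof of (ii).** We first show that, under a constant target, a search is followed by at least $3^D$ tracking steps with probability at least $1/4$.

In Stage 2, let $r$ be the tree distance to the leaf containing the target, and let $\Phi=2^r-1$. Three correct results decrease $r$, or keep it at $0$. Any move increases it by at most $1$. So a round gives $E[\Phi'\mid\Phi]\le0.65\,\Phi+0.1$. The search therefore fails with probability at most $0.65^{2D+4}2^D+2/7<1/2$.

After a successful search, $y=(\lambda^*-c)/h$ lies in $[0,M)$. The quantity $z_0^{-|k-y|}$ starts at no more than $z_0^{-M}$ and is at least $z_0^{-2M}$ when Stage 3 ends. Its expected increase per step is at most $0$ when $|k-y|\ge1$, because $pz_0+q/z_0\le1$. Otherwise the increase is at most $z_0^{-2}$. Since $z_0^M\le2^{-D}$, Stage 3 ends within $3^D$ steps with probability at most
$$z_0^{2M}\big(z_0^{-M}+3^Dz_0^{-2}\big)\le1/2.$$

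Now cut the first $T$ steps into at most $S+1+T3^{-D}$ windows, each with a constant target and length at most $3^D$. A search that begins in a window is the last to do so with conditional probability at least $1/4$. Hence the number $J$ of cycles begun satisfies
$$EJ=O(S+1+T3^{-D}).$$
Each cycle spends expected time $O(D)$ outside Stage 3, however the target moves. For Stage 5 this follows from (6), because $Q_v^\pm/X=O(1)$ on $[0,\zeta_0]$.

In Stage 3, let $d=k-y$, and let $d'$ be its value after one step with the same target. Since $d\,s(d)\ge|d|-\frac18$,
$$E[d^2-d'^2\mid d]=2t\,d\,s(d)-1\ge2t|d|-2.$$
So the absolute error $h|d|$ is at most $\frac h{2t}E[d^2-d'^2\mid d]+\frac ht$. The differences telescope over each stretch of tracking with a constant target. As $|d|\le2/h$ and $k$ varies by at most $6M$, each telescoped sum is at most $24M/h$. There are at most $J+S$ such stretches. The total expected absolute error is therefore
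$$O\big(D(EJ+S)+hT\big)=O\big((S+1)\log N+T/N\big),$$
where we used $D3^{-D}=O(1/N)$.

Finally, suppose that the LM starts from a long-run distribution. Only Stages 1 and 5 of the cycle already in progress need further attention. The mean cycle length is at least $3^D/4$, so the LM starts in one of these stages with probability $O(D3^{-D})$. That event contributes $O(T/N)$. The label is independent of the length of Stages 2–4, so by (6) the LM starts in those stages carrying a label with probability $O(\Lambda/\vartheta)$. The ensuing correction contributes $O(\Lambda)$. ∎

Letting $\gamma\to0$ in Theorems 1 and 2 gives the optimal bias $e^{-(g+o(1))N}$.

### 3.5 What Cannot Be Removed

The following facts use standard arguments: the tree theorem as in [8], and a change of measure as in quickest detection [17].

**Proposition 1:** Fix $p\in(1/2,1)$ and an $N$-state LM. Let $\varepsilon(\lambda)$ be its long-run mean absolute error at target $\lambda$.

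(a) If every state queries a fixed point, the supremum of the bias over targets is at least $1/(2N+2)$.

(b) Some target has $\varepsilon(\lambda)\ge e^{-2/z}/(4N)$.

(c) If the LM starts from its long-run distribution for $\lambda$ and the target is $\lambda'$, then $E|\lambda(n)-\lambda'|\ge|\lambda-\lambda'|-z^{-n}\varepsilon(\lambda)$.

*Proof.* (a) The mean $E[\lambda(\infty)]$ is constant on an interval of targets of length at least $1/(N+1)$.

(b) Among the intervals $(\lambda,\lambda']=(\frac j{2N},\frac{j+1}{2N}]$ with $0\le j<N$, choose one to which the states' query distributions give masses $\mu_i$ with $\sum_i\mu_i\le1$. Replacing $\lambda$ by $\lambda'$ changes the transitions out of state $i$ by a factor of at most $1+\mu_i/z$ in either direction. Forest weights thus change by a factor of at most $e^{1/z}$, and long-run probabilities by at most $e^{2/z}$. The triangle inequality gives $\varepsilon(\lambda)+\varepsilon(\lambda')\ge e^{-2/z}/(2N)$.

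(c) Changing the target multiplies each transition probability by at most $1/z$. Hence $E|\lambda(n)-\lambda|\le z^{-n}\varepsilon(\lambda)$. ∎

Part (a) shows that random queries are needed. Parts (b) and (c) show that the orders $1/N$ and $\log N$ in Theorem 2(ii) are optimal.

Part (c) also explains the margin $\delta$. If all estimates lie in $[0,1]$, then $\varepsilon(0)$ equals the bias at target $0$. Exponentially small bias then forces cumulative error $\Omega(N)$ within $O(N)$ steps of a jump from $0$ to $1/2$. So Theorem 2 would be false with $\delta=0$.

## 4 Numerical Results

The constants in Theorem 2 are large, but the effect of dithering is already visible in its simplest component. Run the dithered walk on the points $0,1/\nu,\dots,1$, suppressing moves off the ends. Put $y=\nu\lambda^*$, and suppose that the nearest integer $j$ satisfies $0<j<\nu$. If $\pi$ is the stationary distribution, Lemma 2 gives
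$$E[k]-y=q\pi_0\,\Delta(-\tfrac12-y)-q\pi_\nu\,\Delta(\nu+\tfrac12-y).$$
Detailed balance gives $q\pi_0\le z^j$ and $q\pi_\nu\le z^{\nu-j}$. Both values of $\Delta$ lie in $[0,2\nu/t^2]$. The bias is therefore at most $2t^{-2}z^{\min(j,\nu-j)}$.

Table 1 compares this bound with the values in Table 2 of [1]. No new simulations are involved. This plain walk recovers slowly and loses its advantage near the endpoints, whereas the scheme of Theorem 2 has neither defect.

**Table 1.** Bias for $\lambda^*=0.9123$ and $p=0.7$

| Resolution $\nu$ | HSSL, as reported in [1] | Dithered walk, upper bound |
|---|---|---|
| 256 | $4.0\times10^{-3}$ | $1.1\times10^{-7}$ |
| 1024 | $6.6\times10^{-4}$ | $10^{-32}$ |
| 4096 | $1.8\times10^{-4}$ | $10^{-131}$ |

## 5 Conclusions

With random queries, estimates in $[-\delta,1+\delta]$ and unknown $p\ge p_0>1/2$, the worst-case bias of an $N$-state LM can decay with any exponent below $2t_0K(t_0)$, and with none above it. Exponents arbitrarily close to this limit are compatible with the optimal orders of absolute error and recovery cost.

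The construction needs $p_0$ in advance and assumes exact sampling from its query and transition distributions. We have not determined the optimal exponent when the estimates are confined to $[0,1]$, the target may lie anywhere in that interval, and slow recovery is accepted.
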